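# Estimating the Best Mean at Every Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the largest mean in a $K$-armed bandit when the precision $\varepsilon$ is not fixed in advance. The algorithm keeps sampling and reports intervals that, with probability at least $1-\delta$, all contain the best mean. For a given $\varepsilon$, Osogami, Honda, and Komiyama determined the instance-dependent sample complexity as $\delta\to0$. We ask whether one run can attain it for every $\varepsilon$. For Gaussian rewards, we prove that this is possible **if and only if $K\le22$**. With 23 or more arms, asking for more precision can reduce the optimal number of samples from the best arm. For every $K$, a simple algorithm is within a factor $5/4$ of optimal at all precisions. We also determine the narrowest width that can be guaranteed on all instances. For unit variance and $t$ samples, it is

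$$\sqrt{2/t}\,\Big(\sqrt{\ell+\lambda}+\sqrt{\max\{K\ell,\ \ell+\lambda\}}\pm O(\sqrt K)\Big),\qquad \ell=\log(1/\delta),\quad \lambda=\log\log(et),$$

where the remainder is uniform in $K$, $\delta$, and $t$.

## 1 Introduction

An AI system that serves many tasks is often judged by the task on which it fails most. When evaluations are expensive, measuring this quantity is a bandit problem: each task is an arm, and the target is the largest mean. Osogami, Honda, and Komiyama [14] call this problem best-mean estimation and give an asymptotically optimal algorithm for it.

Their algorithm needs the precision $\varepsilon$ to decide which arms to sample. An evaluator, however, may learn how much precision is needed only after seeing how close the estimate lies to a requirement. Several users with different tolerances may also share one evaluation. It is therefore natural to ask what is lost by sampling without knowing $\varepsilon$.

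There are two possible losses. The first concerns allocation. Samples cannot be taken back, so the allocation used for a coarse precision must be contained in the one used for a finer precision. The optimal allocations solve a non-convex problem and need not be nested. We show that they can be chosen nested on every instance exactly when $K\le22$, and that this decides whether one algorithm can be optimal at all precisions. We also show that forcing them to be nested never costs more than 25%.

The second loss is statistical. Intervals that are valid at all times must pay an iterated logarithm, which the limit $\delta\to0$ hides. We determine this loss in the worst case, with sharp constants. The answer changes form at $\log\log(et)=(K-1)\log(1/\delta)$. Beyond that point, the main term of the width is the same as for a single arm.

## 2 Related work

The closest work is [14], whose sample complexity is our benchmark. Poiani, Bernasconi, and Celli [15] obtain asymptotic optimality for a broad class of problems with infinitely many answers, extending [6, 8]. Both works fix the precision before sampling. For $\varepsilon$-best-arm identification, the sampling rule of [11] has guarantees at every precision and is asymptotically optimal at the one for which it is tuned. We know of no earlier result on optimality at all precisions for best-mean estimation.

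Time-uniform bounds on the largest or smallest mean are constructed in [12, 13], and the idea of pooling samples across arms appears in [13]. On $K$ equal arms, per-arm iterated-logarithm bounds [9, 10] give a width of order $\sqrt{K(\ell+\lambda)/t}$. The joint bounds of [12] also charge an iterated logarithm to each arm.

In best-arm identification, it is known that the iterated logarithm of the inverse gap needs to be paid only once [4, 5]. The optimal bounds, up to constant factors, were recently obtained in [2, 16]. We borrow from this line of work the observation that an error requires all nearly optimal arms to be underestimated together. Our lower bound on the width adapts the multiscale argument of Farrell [7].

## 3 Settings

Arm $i\in[K]$ yields independent, identically distributed rewards with mean $\mu_i$, independently of the other arms. We normalize the known noise scale to one, so a reward $Y$ of arm $i$ satisfies $\mathbb E\,e^{\alpha(Y-\mu_i)}\le e^{\alpha^2/2}$ for all $\alpha$. A *Gaussian instance* has $\mathcal N(\mu_i,1)$ rewards. The means may be any real numbers. We write $\mu^\star=\max_i\mu_i$, $\Delta_i=\mu^\star-\mu_i$, $\ell=\log(1/\delta)$, and $x\vee y=\max\{x,y\}$. In the analysis, arms are ordered so that $0=\Delta_1\le\Delta_2\le\cdots\le\Delta_K$.

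A *precision-free algorithm* receives $K$ and $\delta$, samples adaptively, and reports a closed interval $I_t$ after $t$ samples. It is *correct* if $\Pr(\mu^\star\in I_t\text{ for all }t)\ge1-\delta$ on every instance. Our lower bounds use correctness only on Gaussian instances. The time to reach precision $\varepsilon$ is $\tau_\varepsilon=\inf\{t:|I_t|\le2\varepsilon\}$.

For $\mathbf r\in[0,\infty)^K$, let $\mathcal E(\mathbf r;\boldsymbol\mu)=\{\boldsymbol\nu:\sum_ir_i(\nu_i-\mu_i)^2\le1\}$. Let $W(\mathbf r;\boldsymbol\mu)$ be the length of the range of $\nu^\star=\max_i\nu_i$ over this ellipsoid. Since the maximum is 1-Lipschitz,

$$|W(\mathbf r;\boldsymbol\mu)-W(\mathbf r;\boldsymbol\mu')|\le2\|\boldsymbol\mu-\boldsymbol\mu'\|_\infty.\tag{1}$$

The range is contained in $[\mu^\star-a,\mu^\star+u]$, where $u,a>0$, exactly when

$$r_i(u+\Delta_i)^2\ge1\ \text{ for all }i,\qquad\sum_ir_i(a-\Delta_i)_+^2\ge1.\tag{2}$$

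The characterizing optimization of [14] can thus be written as

$$f(\varepsilon;\boldsymbol\mu)=\min\Big\{\sum_ir_i:\ W(\mathbf r;\boldsymbol\mu)\le2\varepsilon\Big\}.\tag{P}$$

By [14, Theorem 1], a correct algorithm has $\liminf_{\delta\to0}\mathbb E[\tau_\varepsilon]/\ell\ge2f(\varepsilon;\boldsymbol\mu)$ on Gaussian instances. We call it *optimal at every precision* if $\mathbb E[\tau_\varepsilon]/\ell\to2f(\varepsilon;\boldsymbol\mu)$ for every Gaussian instance and every $\varepsilon>0$.

## 4 Sample complexity lower bound

Our first result rules out simultaneous optimality even for two precisions that are announced in advance.

**Theorem 1.** *Let $K\ge23$. There exist a Gaussian instance $\boldsymbol\mu$ and precisions $\varepsilon_1<\varepsilon_2$ with the following property. For each $\delta$, take any sampling rule, together with stopping times $\tau_1,\tau_2$ and estimates $Y_1,Y_2$ returned at those times. Suppose that $\Pr_{\boldsymbol\nu}(\tau_j<\infty,\ |Y_j-\nu^\star|>\varepsilon_j)\le\delta$ for $j=1,2$ and every Gaussian instance $\boldsymbol\nu$. Then*

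$$\max_{j=1,2}\ \limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol\mu}[\tau_j]}{2f(\varepsilon_j;\boldsymbol\mu)\,\ell}>1.$$

The proof, in Appendix A.1, shows that an optimal algorithm must follow an optimal solution of (P). We therefore need to know how that solution depends on $\varepsilon$.

For $u,a>0$, define

$$s_i=u+\Delta_i,\qquad b_i=(a-\Delta_i)_+,\qquad Q=\sum_{i\in[K]}\frac{b_i^2}{s_i^2},\qquad\xi=\frac{(1-Q)_+}{a^2}.$$

The best arm has the largest coefficient in the last constraint of (2). Hence, as observed in [14], a cheapest solution of (2) and its cost are

$$r_i=s_i^{-2}+\xi\,\mathbb 1\{i=1\},\qquad F(u,a)=\sum_is_i^{-2}+\xi.\tag{3}$$

This solution is the only cheapest one if $\Delta_2>0$. The function $F$ is continuous and diverges at both ends of the segment $u+a=2\varepsilon$, and its minimum on that segment is $f(\varepsilon;\boldsymbol\mu)$. Let $\mathbf r(\varepsilon;\boldsymbol\mu)$ be the allocation (3) at the minimizer with the smallest $u$.

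**Lemma 2.** *The optimal allocation has the following properties.*

*(i) For all $K$, $\boldsymbol\mu$, and $\varepsilon$, we have $\sum_i\sup_{\varepsilon'\ge\varepsilon}r_i(\varepsilon';\boldsymbol\mu)\le\frac54f(\varepsilon;\boldsymbol\mu)$.*

*(ii) If $K\le22$, then every $r_i(\varepsilon;\boldsymbol\mu)$ is nonincreasing in $\varepsilon$.*

*(iii) If $K\ge23$, there are $\boldsymbol\mu$ and $\varepsilon_1<\varepsilon_2$ such that (P) has a unique solution at each of the two precisions, and*

$$r_1(\varepsilon_1;\boldsymbol\mu)<r_1(\varepsilon_2;\boldsymbol\mu),\qquad r_2(\varepsilon_1;\boldsymbol\mu)>r_2(\varepsilon_2;\boldsymbol\mu).$$

We prove the lemma in Appendix A.2. In the instance for (iii), two arms are almost as good as the best one, and at least twenty are clearly worse. As $\varepsilon$ decreases, the two runners-up need more samples to bring down their upper bounds. Those samples also help to certify the lower end of the interval. They help so much that the best arm needs fewer samples than before.

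## 5 Incremental estimation algorithm

Algorithm 1 solves (P) for a slowly decreasing sequence of precisions and draws only the samples that are still missing. Following [14], it computes allocations from a frozen preliminary estimate. The analysis then needs continuity of the optimal value, and not of the optimal solution.

Let $N_i$ and $\hat\mu_i$ be the current sample count and sample mean of arm $i$. After every sample, the algorithm reports

$$I_t=\Big\{\nu^\star:\ \sum_i\frac{N_i^2}{N_i+1}(\nu_i-\hat\mu_i)^2\le2\ell+\sum_i\log(N_i+1)\Big\}.\tag{4}$$

> **Algorithm 1** (IncrementalEst)
>
> 1. Pull each arm $\lceil\sqrt\ell\,\rceil$ times, and store the sample means as $\tilde{\boldsymbol\mu}$.
> 2. In stage $j=1,2,\dots$, pull each arm $i$ until $N_i\ge1+\sqrt j+(2\ell+\sqrt\ell)\,r_i(\ell/j;\tilde{\boldsymbol\mu})$.

**Theorem 3** (Correctness). *Algorithm 1 is correct.*

*Proof.* Let $Z_{i,n}$ be the sum of the first $n$ centered rewards of arm $i$. Theorem 1 of [1], applied to coordinate vectors, states the following for any sampling rule and any $\rho,y>0$. With probability at least $1-e^{-y}$, at all times,

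$$\sum_i\frac{Z_{i,N_i}^2}{N_i+\rho}\le2y+\sum_i\log\Big(1+\frac{N_i}\rho\Big).\tag{5}$$

With $\rho=1$ and $y=\ell$, this says that $\boldsymbol\nu=\boldsymbol\mu$ satisfies the constraint in (4). ∎

## 6 Sample complexity analysis

At the end of a stage, Algorithm 1 holds the coordinatewise maximum of all the allocations computed so far. Parts (i) and (ii) of Lemma 2 bound this maximum and lead to the following theorem, proved in Appendix A.3.

**Theorem 4** (Sample complexity). *Let $c_K=1$ for $K\le22$ and $c_K=5/4$ otherwise. For every instance and every $\varepsilon>0$, Algorithm 1 satisfies*

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\varepsilon]}{\ell}\le2c_Kf(\varepsilon;\boldsymbol\mu).$$

Theorem 1 applies to the midpoints of the intervals of any correct algorithm. Combining the two results answers our question.

**Corollary 5.** *A correct precision-free algorithm that is optimal at every precision exists if and only if $K\le22$.*

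## 7 Worst-case width and discussion

So far, $\varepsilon$ was held fixed as $\delta\to0$. We now let $K$, $\delta$, and $t$ vary freely and ask what width can be promised before sampling. Define

$$\lambda_t=\log(1+\log t),\qquad\omega_t=\sqrt{\ell+\lambda_t}+\sqrt{K\ell\vee(\ell+\lambda_t)}.$$

**Theorem 6.** *Let $\delta\le1/10$. Suppose that a correct algorithm satisfies $|I_t|\le w(t)$ almost surely on every Gaussian instance, where $w$ is deterministic. Then for every integer $T\ge1$ there is $t\in[T,T^2]$ with*

$$w(t)\ge\sqrt{2/t}\,\big(\omega_t-9\sqrt K\big).$$

The matching algorithm is an index rule whose bonus depends on $t/K$, in the spirit of MOSS [3]. Let $S_{i,n}$ be the sum of the first $n$ rewards of arm $i$.

> **Algorithm 2** (PooledEst)
>
> Pull each arm once. Then, in round $t=1,2,\dots$:
>
> 1. Pull an arm that maximizes the index $\big(S_{i,N_i}+\phi_t(N_i)\big)/N_i$, where $\phi_t(n)=\sqrt{2(\beta n+t/K)}$ and $\beta=(\sqrt\ell+4)^2$.
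> 2. Leave out the latest reward of each arm, and let $m_t$ be the average of the other $t$ rewards.
> 3. Report the interval with endpoints $m_t-\sqrt{2/t}\,\big(\sqrt{\ell+\lambda_t}+6\sqrt K\big)$ and $m_t+\sqrt{2/t}\,\big(\sqrt{K\ell\vee(\ell+\lambda_t)}+30\sqrt K\big)$.

**Theorem 7.** *Algorithm 2 is correct. After $t+K$ samples, its interval has width $\sqrt{2/t}\,(\omega_t+36\sqrt K)$.*

Both theorems are proved in Appendix A.4. The two bounds agree to leading order whenever $t/K\to\infty$ and $\ell+\lambda_t/K\to\infty$.

When $\lambda_t\ll\ell$, Algorithm 2 reaches precision $\varepsilon$ after about $(1+\sqrt K)^2\ell/(2\varepsilon^2)$ rounds. This equals $2f(\varepsilon;\boldsymbol\mu)\ell$ for $K$ equal arms, so in this regime not knowing $\varepsilon$ is free in the worst case. For large $K$, it is also about a quarter of the leading term in the almost-sure bound of [14, Eq. (15)].

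When $\lambda_t\ge(K-1)\ell$, we have $\omega_t=2\sqrt{\ell+\lambda_t}$, exactly as for one arm. The maximum in $\omega_t$ arises because two risks occur at different times. If some gap is comparable to the current resolution, the best arm may be overlooked, and guarding against this costs $K\ell$. Otherwise, almost all samples come from effectively identical arms, and only their pooled average pays the iterated logarithm.

## 8 Conclusion

One run can estimate the best mean with asymptotically optimal sample complexity at every precision exactly when there are at most 22 arms. With more arms, some loss is unavoidable, but it is at most 25%. In the worst case, the cost of not fixing the precision is given by $\omega_t$.

We have not determined the best factor for $K\ge23$. Theorem 1 shows only that a loss occurs, and we expect it to be very small in our example. Our instance-dependent and worst-case guarantees are also attained by different algorithms, and we have not tuned the lower-order terms of either for practical use.

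## A Proofs and technical lemmas

### A.1 Analysis of the lower bound

*Proof of Theorem 1.* Take $\boldsymbol\mu,\varepsilon_1,\varepsilon_2$ from Lemma 2(iii), and suppose that both upper limits are at most one. Fix $j$, and let $\hat{\mathbf r}$ be the vector of sample counts at $\tau_j$ divided by $2\ell$. As $\delta\to0$, the pair $(\hat{\mathbf r},Y_j)$ is tight under $\boldsymbol\mu$, because $\hat{\mathbf r}$ has bounded mean and $Y_j$ is accurate. Let $(\mathbf r,Y)$ be any subsequential limit in distribution.

We use a standard change of measure, as in [6]. Fix $\boldsymbol\nu$ and $\kappa,M>0$, and consider the event

$$\mathcal B=\Big\{|Y_j-\nu^\star|>\varepsilon_j,\quad\sum_i\hat r_i(\nu_i-\mu_i)^2<1-2\kappa,\quad\sum_i\hat r_i<M\Big\}.$$

The log-likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\nu$ at time $t$ is $\sum_iN_i(\nu_i-\mu_i)^2/2+D_t$. Under $\boldsymbol\mu$, the process $D_t$ is a martingale whose increments have bounded variance. Kolmogorov's inequality gives

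$$\Pr\nolimits_{\boldsymbol\mu}(\mathcal B)\le e^{(1-\kappa)\ell}\delta+\Pr\nolimits_{\boldsymbol\mu}\Big(\max_{t\le2M\ell}D_t>\kappa\ell\Big)\longrightarrow0.$$

The conditions defining $\mathcal B$ are open, so $(\mathbf r,Y)$ satisfies them with probability zero. Take a union over rational $\boldsymbol\nu,\kappa,M$. Almost surely, $|Y-\nu^\star|\le\varepsilon_j$ holds on a dense subset of $\mathcal E(\mathbf r;\boldsymbol\mu)$, so $\mathbf r$ is feasible for (P).

By Fatou's lemma, $\mathbb E\sum_ir_i\le f(\varepsilon_j;\boldsymbol\mu)$. Hence $\mathbf r$ is almost surely optimal, and uniqueness gives $\hat{\mathbf r}\to\mathbf r(\varepsilon_j;\boldsymbol\mu)$ in probability.

Thus, with probability tending to one, arm 1 has fewer samples at $\tau_1$ than at $\tau_2$, while arm 2 has more. This cannot happen in a single run. ∎

### A.2 Analysis of the characterizing optimization

Move along the segment $u+a=2\varepsilon$ in the direction of increasing $u$. Then $Q$ strictly decreases, and so does $F$ while $Q>1$. Where $Q\le1$, we have $a\le u$ and

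$$F=a^{-2}+\sum_{i\ge2}s_i^{-2}\big(1-b_i^2/a^2\big).$$

The derivative of this expression along the segment is $2a^{-3}(1-\Gamma)$, where

$$\Gamma=\sum_{i\ge2}g_i,\qquad g_i=\frac{a(a^2-b_i^2)}{s_i^3}-\frac{b_i(a-b_i)}{s_i^2}.$$

A minimizer therefore has either $Q<1$ and $\Gamma=1$, or $Q=1$ and $\Gamma\le1$. That is,

$$Q\vee\Gamma=1.\tag{6}$$

*Proof of Lemma 2(i).* We first show that $\xi\le F/4$ at every minimizer. If $\xi>0$, then $\Gamma=1$, which implies $\sum_{i\ge2}s_i^{-2}\ge u\sum_{i\ge2}s_i^{-3}\ge u/a^3$. Also $r_1\le a^{-2}$, so $z:=u\sqrt{r_1}\le u/a$. It follows that $F\ge(z^2+z^3)/u^2$ and $\xi=(z^2-1)/u^2$. Hence $\xi/F\le(z-1)/z^2\le1/4$.

All the terms $s_i^{-2}$ decrease in $u$, so the sum of their suprema over $\varepsilon'\ge\varepsilon$ equals the supremum of their sum. Since $f$ is nonincreasing in $\varepsilon$, this is at most $f(\varepsilon;\boldsymbol\mu)$. The supremum of $\xi$ adds at most $f(\varepsilon;\boldsymbol\mu)/4$. ∎

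For the other two parts, we need $p_i=\partial g_i/\partial a$ and $h_i=-\partial g_i/\partial u$. Both $Q$ and $g_i$ are unchanged when $u$, $a$, and all gaps are scaled together. When examining a point, we may therefore take $a=1$. Call an arm *near* if $\Delta_i<1$ and *far* if $\Delta_i>1$. Dropping the index $i$, we have:

| | $g$ | $p$ | $h$ |
|---|---|---|---|
| near | $\Delta(1+b-bs)/s^3$ | $\Delta(3+b-s)/s^3$ | $\Delta(3+3b-2bs)/s^4$ |
| far | $s^{-3}$ | $3s^{-3}$ | $3s^{-4}$ |

A near arm has $b=1-\Delta$ and $s+b=u+1$. If $u<2a$, it therefore has $s<3$. So in this region $p_i,h_i>0$ for every arm with $\Delta_i>0$, while $g_i\equiv0$ when $\Delta_i=0$. Moreover,

$$g_i\le\Big(\frac a{u+a}\Big)^3\qquad\text{whenever }u\ge a.\tag{7}$$

This is clear for $\Delta_i\ge a$. For a near arm,

$$s^3g=(1-b)(1-ub+b^2)\le(1-b)(1-b+b^2)\le(1-b/2)^3\le\Big(\frac s{u+1}\Big)^3,$$

where the two sides of the middle inequality differ by $b(4-10b+7b^2)/8\ge0$.

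Still with $a=1$, define $X_i=b_i^2/s_i^3$ and $B_i=\Delta_ib_i/s_i^2$. Let $X,B,P,H$ be the sums of $X_i,B_i,p_i,h_i$ over $i\ge2$, and put

$$\theta=\frac X{1+B}.$$

**Lemma 8.** *Let $J$ be an open interval such that $\Gamma<1$ whenever $(u+a)/2\in J$ and $u\ge2a$. For $\varepsilon\in J$, equation (6) has exactly one solution with $u+a=2\varepsilon$. Both $u$ and $a$ are strictly increasing in $\varepsilon$, and $r_1$ is locally Lipschitz. For almost every $\varepsilon\in J$, the derivative $r_1'$ is nonpositive if $Q=1$, and it has the sign of $\theta P-H$ if $Q<1$.*

*Proof.* Consider a nontrivial segment in the strip $(u+a)/2\in J$ along which $u$ does not decrease and $a$ does not increase. On it, $Q$ strictly decreases. At a point with $\Gamma=1$ we have $u<2a$, so $\Gamma$ strictly decreases nearby. Thus the continuous function $Q\vee\Gamma$ is strictly decreasing near each point where it equals one, and it can equal one at most once on the segment.

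Any two distinct solutions of (6) in the strip are therefore strictly ordered in both coordinates. This proves uniqueness and monotonicity. Since $u+a=2\varepsilon$, both coordinates are Lipschitz in $\varepsilon$, and so $r_1$ is locally Lipschitz.

Where $Q=1$, the nonnegative function $\xi$ vanishes. Hence $\xi'=0$ almost everywhere on that set, and $r_1'=(u^{-2})'\le0$.

On the open set where $Q<1$, we have $\Gamma=1$ and $r_1=a^{-2}-\sum_{i\ge2}(b_i/a)^2s_i^{-2}$. The value $a$ equals a gap for only finitely many $\varepsilon$. At almost every other $\varepsilon$, scaling to $a=1$ and differentiating gives

$$Pa'=Hu',\qquad u'+a'=2,\qquad r_1'=2Xu'-2(1+B)a'.$$

Since $P,H>0$, the sign of $r_1'$ is that of $XP-(1+B)H$. ∎

The threshold comes from the next inequality.

**Lemma 9.** *Let $K\le22$, $a=1$, $Q\le1$, and $\Gamma=1$, and suppose that no gap equals one. Then $\theta P\le H$.*

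*Proof.* By (7), $(u+1)^3\le21$, so $1\le u<1.76$. Let $\chi(u)=(u^2-1)/u^3$. This function increases on $[1,\sqrt3]$, and its maximum is $\chi(\sqrt3)<0.385$. The condition $Q\le1$ gives

$$\theta\le X\le\frac1u\sum_{i\ge2}\frac{b_i^2}{s_i^2}\le\chi(u).\tag{8}$$

*Step 1: reduction to counting far arms.* For a near arm, the table gives

$$h-\theta(g+p)=\frac\Delta{s^4}\Big\{(1-b)\big[3-\theta s(4-s)\big]+b\,(6-2s)(1-\theta s)\Big\}.$$

The square bracket is at least $1.4$. The last term in the braces is nonnegative if $s\le2.5$. If $2.5<s<3$, then $b<1/2$ and that term is at least $-0.1$. In both cases, $h-\theta p\ge\theta g$.

For a far arm, the AM–GM inequality $3s^{-4}+\theta^4\ge4\theta s^{-3}$ gives $h-\theta p\ge\theta g-\theta^4$. If there are $k$ far arms, summing yields

$$H-\theta P\ge\theta(1-k\theta^3).$$

It remains to rule out $k\theta^3>1$, which we assume from now on.

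*Step 2: arms 2 and 3 are close to the best.* Since $k\le21$, we have $\theta>0.362$. Then (8) and $\chi(\sqrt2)<0.354$ give $u>\sqrt2$. An arm with $\Delta_i\ge0.6$ has $b_i/(\Delta_is_i)\le1/3$, so $X_i\le\theta B_i$. If $\Delta_3\ge0.6$, we would get the contradiction

$$\theta=X-\theta B\le X_2\le u^{-3}<0.354.$$

Hence $\Delta_2,\Delta_3<0.6$, and so $k\le19$. This improves our bounds to

$$\theta>19^{-1/3}>0.3747,\qquad u>1.5,\qquad B=\frac X\theta-1<0.0275,\tag{9}$$

where we used $\chi(1.5)<0.371$. The concave function $\Delta(1-\Delta)-0.0275(1.76+\Delta)^2$ is positive at $0.11$ and at $0.6$. As $B_2,B_3<0.0275$, we conclude that $\Delta_2,\Delta_3<0.11$.

*Step 3: they cannot both be too close.* For $i=2,3$, the bound $u>1.5$ gives $4b_is_i-3(1+b_i)\ge\Delta_i-4\Delta_i^2\ge0$, which implies $g_i\le B_i/3$. Applying (7) to the other arms,

$$1=\Gamma\le\frac{19}{(u+1)^3}+0.0092,\qquad\text{so}\quad u<1.68.$$

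Next, $(ub_i/s_i)^2\ge2ub_i/s_i-1\ge1-2\Delta_i(1+1/u)\ge1-\frac{10}3\Delta_i$. Thus $Q\le1$ implies $u^2\ge3-\frac{10}3(\Delta_2+\Delta_3)$, and so $\Delta_2+\Delta_3>0.053$.

*Step 4: contradiction.* Substitute $1/s_i=1/u-\Delta_i/(us_i)$ into $\theta=X-\theta B$, and keep the negative terms only for arms 2 and 3. This gives

$$\theta\le\chi(u)-\sum_{i=2,3}\Delta_i\,\frac{b_i}{s_i^2}\Big(\theta+\frac{b_i}{us_i}\Big).$$

Here $b_i>0.89$, $s_i<1.79$, and $u<1.68$, so the coefficient of each $\Delta_i$ exceeds $0.186$. Also $\chi(u)\le\chi(1.68)<0.3844$. Therefore $\theta<0.3844-0.186\cdot0.053<0.3746$, contradicting (9). ∎

*Proof of Lemma 2(ii).* By (7), $\Gamma\le21/27$ whenever $u\ge2a$, so Lemma 8 applies with $J=(0,\infty)$. For $i\ge2$, the value $r_i=(u+\Delta_i)^{-2}$ decreases in $\varepsilon$. By Lemmas 8 and 9, $r_1$ is locally Lipschitz with $r_1'\le0$ almost everywhere. ∎

*Proof of Lemma 2(iii).* Let $\Delta_2=\Delta_3=0.02$, and consider the point $(u,a)=(1.7,1)$. For these two arms, $b_i=0.98$ and $s_i=1.72$, so

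$$0<g_i<0.0012,\qquad p_i>0.0088,\qquad h_i<0.0059.$$

Give the other $k=K-3\ge20$ arms the gap $\sigma-1.7$, where $\sigma$ solves $k/\sigma^3=1-2g_2$. Then $\sigma>20^{1/3}>2.714$, so these arms are far and $\Gamma=1$. Direct evaluation gives $Q<0.996$, $X>0.3774$, and $B<0.0133$. Hence

$$\theta>0.3724,\qquad P=3(1-2g_2)+2p_2>3.01,\qquad H<\frac3{2.714}+0.0118<1.118.$$

In particular, $\theta P>1.12>H$.

Take $J=(1.34,1.36)$. If $(u+a)/2\in J$ and $u\ge2a$, then $a<0.91$ and $u>1.7$. The $k$ distant arms then contribute at most $0.91^3$ to $\Gamma$, and the other two contribute at most $2/27$ by (7). So $\Gamma<1$ there, and Lemma 8 applies.

It follows that $(1.7,1)$ is the minimizer at $\varepsilon=1.35$. By continuity, $Q<1$ and $\theta P>H$ hold for all nearby $\varepsilon$. On this neighborhood, $r_1$ strictly increases and $r_2$ strictly decreases. The solution of (P) is unique there because the minimizer is unique and $\Delta_2>0$. ∎

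### A.3 Analysis of the sample complexity of Algorithm 1

*Proof of Theorem 4.* Fix $\kappa\in(0,\varepsilon/5)$ and let $\delta$ be small. Implicit constants may depend on $K,\varepsilon,\kappa$.

Taking $u=a=\varepsilon'$ in (2) shows that $f(\varepsilon';\cdot)\le K/\varepsilon'^2$. The first $\lfloor\ell^3\rfloor$ stages therefore use $O(\ell^5)$ samples, and during them the threshold in (4) is at most $2\ell+\sqrt\ell$. After those stages, each arm has $\Omega(\ell^{3/2})$ samples, so $|I_t|=O(\ell^{-1/4})$. Hence $\tau_\varepsilon=O(\ell^5)$ on every run.

Let $\mathcal A$ be the event that $|Z_{i,n}|\le\kappa n$ for all $i$ and all $n\ge\sqrt\ell$. Its complement has probability $O(e^{-\kappa^2\sqrt\ell/2})$ and contributes $o(1)$ to $\mathbb E[\tau_\varepsilon]$.

Work on $\mathcal A$, at the end of stage $j=\lceil\ell/(\varepsilon-2\kappa)\rceil$. Its precision $\varepsilon'=\ell/j$ lies in $[\varepsilon-3\kappa,\varepsilon-2\kappa]$. Since $N_i^2/(N_i+1)\ge N_i-1$, the ellipsoid in (4) is contained in $\mathcal E(\mathbf r(\varepsilon';\tilde{\boldsymbol\mu});\hat{\boldsymbol\mu})$. We have $\|\hat{\boldsymbol\mu}-\tilde{\boldsymbol\mu}\|_\infty\le2\kappa$, so (1) gives $|I_t|\le2\varepsilon'+4\kappa\le2\varepsilon$. By Lemma 2(i) and (ii), followed by (1),

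$$\tau_\varepsilon\le(2\ell+\sqrt\ell)\,c_Kf(\varepsilon';\tilde{\boldsymbol\mu})+O(\sqrt\ell)\le2\ell\,c_Kf(\varepsilon-4\kappa;\boldsymbol\mu)+O(\sqrt\ell).$$

Let $\delta\to0$ and then $\kappa\to0$. If $(u,a)$ is a minimizer at $\varepsilon$, then $f(\varepsilon-4\kappa;\boldsymbol\mu)\le F(u-4\kappa,a-4\kappa)\to f(\varepsilon;\boldsymbol\mu)$. ∎

### A.4 Analysis of the worst-case width

*Proof of Theorem 6.* Put $z=\sqrt{\ell+\lambda_T}-4$ and $v=\sqrt K(\sqrt\ell-4)$. For $t\le T^2$ we have $\lambda_t\le\lambda_T+\log2$, so

$$\omega_t\le z+(z\vee v)+9\sqrt K.\tag{10}$$

If $z\le0$, then $v\le0$ and there is nothing to prove. Assume $z>0$.

Let $\Pr_x$ denote the Gaussian instance with all means equal to $x$. Under it, the standardized sum $\zeta_t$ of the first $t$ rewards is standard normal for every sampling rule. Each of the events $\pm\zeta_t>2\sqrt2$ has probability at most $e^{-4}$.

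*Raising one arm.* Suppose that $v>0$. Let $u=v\sqrt{2/t}$ and $\mathcal B=\{\sup I_t<x+u\}$. Raising any one mean by $u$ makes $\mathcal B$ an error event. We average the $K$ corresponding likelihood ratios and apply the AM–GM inequality:

$$\delta\ge\mathbb E_x\Big[\mathbb 1_{\mathcal B}\exp\big((\sqrt2\,v\zeta_t-v^2)/K\big)\Big].$$

When $\zeta_t\ge-2\sqrt2$, the exponent is at least $-(v+2)^2/K\ge12-\ell$. Hence $\Pr_x(\mathcal B)\le e^{-4}+e^{-12}<0.02$ for every $x$ and $t$.

*Shifting all arms.* Let $q=\lceil50z^2\rceil+1$ and $L=1+\lfloor\log T/\log q\rfloor$, so that $L\ge e^{\lambda_T}/q$. Set $t_0=0$. For $1\le j\le L$, set $t_j=Tq^{j-1}\in[T,T^2]$ and $d_j=z\sqrt{2/t_j}$.

Fix $y$, and let $\sigma$ be the first $t\ge1$ with $y\notin I_t$. Then $\Pr_y(\sigma<\infty)\le\delta$. For $x=y\pm d_j$, the KL divergence between $\Pr_x$ and $\Pr_y$ up to time $t_{j-1}$ is at most $z^2/q\le1/50$. Their log-likelihood ratio at time $t_j$ is $z^2\pm\sqrt2z\zeta_{t_j}$. Pinsker's inequality and a change of measure give

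$$\Pr\nolimits_x(\sigma\le t_j)\le\delta+0.1+e^{-4}+e^{z^2+4z}\Pr\nolimits_y(t_{j-1}<\sigma\le t_j).$$

The last events are disjoint over $j$, and $e^{z^2+4z}\delta/L\le qe^{-4z-16}<0.001$. For either sign and every $y$, we obtain

$$\frac1L\sum_{j=1}^L\Pr\nolimits_{y\pm d_j}(y\notin I_{t_j})\le\frac14.$$

Average both inequalities over $y\in[0,M]$ and shift the variable in each term. The shifts change the averages by $O(d_1/M)$. Taking $M$ large, we find $j$ and $x$ with

$$\Pr\nolimits_x(x-d_j\notin I_{t_j})+\Pr\nolimits_x(x+d_j\notin I_{t_j})<0.6.$$

With positive probability, $I_{t_j}$ then contains $x\pm d_j$ and, if $v>0$, also reaches $x+v\sqrt{2/t_j}$. So $w(t_j)\ge\sqrt{2/t_j}\,(z+(z\vee v))$, and (10) completes the proof. ∎

For the upper bound, define $A_t=\sqrt{2t}\,(\sqrt{\ell+\lambda_t}+6\sqrt K)$ and $\eta_t=\sqrt{K/t}$. Note that $\beta\ge16$.

**Lemma 10.** *With probability at least $1-\delta$, the following all hold.*

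*(a) For every $t\ge1$ and all nonnegative integers $n_i$ with $\sum_in_i\le t$, we have $|\sum_iZ_{i,n_i}|\le A_t$.*

*(b) There are $E_i\ge0$ with $\sum_iE_i\le K\beta$ such that $Z_{i,n}\le n\Delta_i/4+2E_i/\Delta_i$ for all $n$ and all $i$ with $\Delta_i>0$.*

*(c) For every $m<K$ and every round $s$ with $\eta_s\le\sqrt\beta\,\Delta_{m+1}$, the largest index is at least $\mu^\star-\Delta_m-\Delta_{m+1}/\beta$.*

*Proof.* For fixed $\alpha_i$, the variables $E_i=\sup_{n\ge0}(\alpha_iZ_{i,n}-n\alpha_i^2/2)$ are independent. Ville's inequality gives $\Pr(E_i\ge x)\le e^{-x}$, so $\mathbb E\,e^{\gamma E_i}\le e^{\gamma/(1-\gamma)}$ for $0<\gamma<1$. Optimizing the Chernoff bound yields

$$\Pr\Big(\sum_iE_i>(\sqrt K+\sqrt x)^2\Big)\le e^{-x}.\tag{11}$$

Taking $\alpha_i=\Delta_i/2$ and $x=\ell+2$ proves (b), with failure probability below $\delta/3$.

For (a), apply (11) with all $\alpha_i$ equal to $\sqrt{2/T}(\sqrt K+\sqrt x)$, and again with the opposite sign. Except with probability $2e^{-x}$, we get $|\sum_iZ_{i,n_i}|\le\sqrt{2T}(\sqrt K+\sqrt x)$ whenever $\sum_in_i\le T$.

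For each $j\ge1$, use this bound with $x_j=(\sqrt{\ell+\log j}+3)^2$ at the $M_j=\lceil\sqrt{x_j}\rceil$ points $T=e^{j-1+k/M_j}$, $1\le k\le M_j$. Every $t\in[e^{j-1},e^j)$ has $\lambda_t\ge\log j$ and a grid point with $1\le\sqrt{T/t}\le1+1/M_j$, which gives (a). The failure probability is at most

$$\sum_j2M_je^{-x_j}\le8e^{-9}\delta\sum_j\frac{e^{-5\sqrt{\log j}}}j<\frac\delta3.$$

For (c), fix $m$ with $\Delta_{m+1}>0$, and put $d=\Delta_{m+1}/\beta$ and $\rho=(\beta\Delta_{m+1})^{-2}$. For $n\ge1$ and $v=1+n/\rho$,

$$\log v\le4\log\beta+\beta^{-4}v-1\le4\log\beta+\beta^{-4}\frac{(v-1)^2}v=4\log\beta+\frac{d^2n^2}{n+\rho}.$$

Apply (5) to the reward sequence of a single arm $i$, with $y=\beta-2\log\beta$. Except with probability $\beta^2e^{-\beta}\le\delta/6$, we have $Z_{i,n}^2\le2\beta(n+\rho)+d^2n^2$ for all $n$.

The condition on $s$ says that $\beta\rho\le s/K$. So $|Z_{i,n}|\le\phi_s(n)+dn$, and the index of arm $i$ is at least $\mu_i-d$. Thus (c) can fail for $m$ only if this event fails for all of the arms $1,\dots,m$. By independence, the total failure probability is at most $\sum_{m\ge1}(\delta/6)^m<\delta/3$. ∎

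*Proof of Theorem 7.* Work on the event of Lemma 10. Let $n_i$ be the number of pulls of arm $i$ in rounds $1,\dots,t$. If $n_i\ge1$, the arm had exactly $n_i$ samples when it was last selected. Define

$$G_t=t(\mu^\star-m_t)=\sum_i(n_i\Delta_i-Z_{i,n_i}).$$

By (a), $G_t\ge-A_t$, so the lower endpoint is valid. For the upper endpoint, it suffices to prove

$$G_t\le\big(A_t\vee\sqrt{2K\beta t}\big)+33\sqrt{Kt}.\tag{12}$$

We first bound $\sum_in_i\Delta_i$. Call a pull of arm $i$ in round $s$ *early* if $\Delta_i<4\eta_s/\sqrt\beta$. The gaps of all early pulls sum to at most $8\sqrt{Kt/\beta}\le2\sqrt{Kt}$. If the last pull of an arm is early, then so are all its pulls.

Suppose instead that the last pull of arm $i$ is not early, and let $m$ count the gaps that are at most $\Delta_i/4$. Then $\Delta_i/4<\Delta_{m+1}\le\Delta_i$, so (c) applies at that pull and gives

$$n_i\Delta_i-Z_{i,n_i}\le\phi_t(n_i)+\tfrac5{16}n_i\Delta_i.$$

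Using (b) and $\phi_t(n)\le n\Delta_i/8+4\beta/\Delta_i+\sqrt{2t/K}$, we obtain $n_i\Delta_i\le(16\beta+8E_i)/\Delta_i+4\sqrt{2t/K}$. For every $\gamma>0$, it follows that

$$\sum_{i:\Delta_i\ge\gamma}n_i\Delta_i\le\frac{24K\beta}\gamma+8\sqrt{Kt},\qquad\text{and hence}\qquad\sum_in_i\Delta_i\le12\sqrt{K\beta t}.\tag{13}$$

The second bound uses $\gamma=5\sqrt{K\beta/t}$.

*Case 1: no gap lies in $(\eta_t,\beta\eta_t]$.* The gaps that are at most $\eta_t$ contribute at most $\sqrt{Kt}$ to $\sum_in_i\Delta_i$. The others contribute at most $32\sqrt{Kt}$, by (13) with $\gamma=\beta\eta_t$. Together with (a), this gives (12).

*Case 2: some gap lies in $(\eta_t,\beta\eta_t]$.* Let $m$ count the gaps that are at most $\eta_t$. By (c), the largest index is at least $\mu^\star-2\eta_t$ in every round $s\ge t/\beta$. By the Cauchy–Schwarz inequality, the arms pulled in rounds $(t/\beta,t]$ therefore contribute to $G_t$ at most

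$$\sum_i\big(\phi_t(n_i)+2\eta_tn_i\big)\le\sqrt{2K(\beta+1)t}+2\sqrt{Kt}\le\sqrt{2K\beta t}+3\sqrt{Kt}.$$

The other arms have the same counts as at round $t'=\lfloor t/\beta\rfloor$. They contribute nothing if $t'=0$. Otherwise, (13) and (a) at time $t'$ bound their contribution by $12\sqrt{Kt}+A_t/\sqrt\beta$. Finally,

$$\sqrt{2K\beta t}+\frac{A_t}{\sqrt\beta}=\Big(1-\frac1{\sqrt\beta}\Big)\sqrt{2K\beta t}+\frac{A_t}{\sqrt\beta}+\sqrt{2Kt}\le\big(A_t\vee\sqrt{2K\beta t}\big)+\sqrt{2Kt}.$$

Adding the two contributions gives (12). ∎
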